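# Noisier Raters, Lower Survey Equivalence: How Far a Classifier's Worth Can Fall

Claude

*Autonomous unpublished manuscript*

The survey equivalence of a classifier is the number of human raters it takes to predict another rater's label as well as the classifier does. Suppose the raters become noisier while the classifier stays the same. It seems that the classifier must now be worth more raters, and this is one motivation for the measure. We ask how many noisy raters a classifier worth $M$ clean raters is guaranteed to be worth. Under cross-entropy with two labels, the answer is only $2\log\log M/D_*+O(1)$, where $D_*$ is a Rényi divergence determined by the noise. With three labels, the answer is one rater. Every item-by-item scoring function either never lets a given noise lower survey equivalence or lets it fall to $O(\log M)$. Only the Brier score, and only with two labels, is safe against every noise. For that score we find the exact asymptotic factor by which noise must raise survey equivalence.

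*Key words:* survey equivalence, label noise, scoring rules, Rényi divergence, comparison of experiments

## 1. Introduction

Human labels get worse for many ordinary reasons:

- Raters are given less time per item.
- Some raters in the pool click at random.
- An interface makes two labels easy to confuse.

Resnick et al. (2021) argue that a measure of classifier quality should respond sensibly to such changes. They propose *survey equivalence*, the size of the smallest survey that predicts a held-out reference rater as well as the classifier. Their introduction asserts, without proof, that adding noise to the labels raises this number.

The assertion is plausible because a noisy survey knows less about the item. But the noise also reaches the reference rater, and that changes which knowledge earns points. If the classifier and the survey know different things, noise can devalue what the classifier knows much faster. In our running example, flipping 10% of the labels takes a classifier from about 23,000 raters to 4.

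We therefore study the *noise floor*: the lowest survey equivalence, after noise, of any classifier that was worth at least $M$ raters before. Our contributions are:

- an exact condition on the scoring function and the noise under which survey equivalence never falls, and a proof that the floor is $O(\log M)$ whenever the condition fails;
- the floor for cross-entropy, within an additive constant for two labels and exactly for more;
- the floor for the two-label Brier score, within a factor $1+o(1)$. This identifies the asymptotic number of clean labels needed to estimate a probability at least as well as $k$ noisy labels under every prior.

### 1.1. Related Work

Work on noise-robust losses asks when noise preserves the best classifier or the ranking of two fixed classifiers (Manwani and Sastry 2013, Xu et al. 2019). Guerdan et al. (2025) ask the ranking question for automated judges. The easy direction of Theorem 1 is the usual argument from this literature. Our comparison differs because one competitor is built from the noisy labels, and we measure the damage in raters.

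The closest precedent for our Brier result is the comparison of a noisy channel with an erasure channel (Polyanskiy and Wu 2017, Makur and Polyanskiy 2018). It implies that $k$ noisy labels are no better than a *random* number of clean ones. Replacing that number by a fixed one leaves an exponentially small additive error. Such an error can move survey equivalence a long way when extra raters add little. We remove the error, and show that doing so changes the exchange rate.

Mu et al. (2021) characterize large-sample Blackwell dominance for two states through Rényi divergences, and Farooq et al. (2024) treat finitely many states. We need a guarantee that is uniform over a continuum of states, where Blackwell dominance permits no saving at all. Our rate is expressed through Rényi contraction coefficients, which Jin et al. (2024) study. One step of the proof is a variant of the constrained risk inequality of Brown and Low (1996).

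## 2. Model

We use the model of Resnick et al. in the limit of many items. An item has a random *state* $p$, a distribution over $L\ge2$ labels. Raters' labels $Y_0,Y_1,\dots$ are independent draws from $p$, and $Y_0$ is the reference label. The classifier's output $Z$ is independent of the labels given $p$. An *instance* is a joint distribution of $(p,Z)$. With two labels, we identify $p$ with the probability of label 1.

We consider scoring functions that average a score over items. Let $\Phi(p)$ be the best expected score against a label drawn from $p$. This function is convex, and we assume it is continuous and not affine. Cross-entropy has $\Phi(p)=\sum_\ell p_\ell\log p_\ell$, the Brier score has $\Phi(p)=\sum_\ell p_\ell^2$, and percent agreement has $\Phi(p)=\max_\ell p_\ell$.

The calibrated classifier predicts $h=E[p\mid Z]$. A survey predicts its posterior mean, which is the limit of the Anonymous Bayesian Combiner. The power curve and the integer survey equivalence are
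$$c_k=E\,\Phi(E[p\mid Y_1,\dots,Y_k]),\qquad \mathrm{SE}=\min\{k: c_k\ge E\,\Phi(h)\},$$
with $\min\emptyset=\infty$.

A *noise* is an invertible stochastic matrix $T$ with positive entries. Every label, including the reference label, passes through $T$ independently, so the state becomes $Tp$. The output $Z$ is unchanged, and its prediction is recalibrated to $Th$. Recalibration only helps the classifier, so our negative results also hold without it. Writing tildes for quantities after noise, define
$$\mathrm{Floor}(M)=\inf\{\widetilde{\mathrm{SE}}:\text{instances with }\mathrm{SE}\ge M\}.$$

Logarithms are natural. The Rényi divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum P^\alpha Q^{1-\alpha}$, with $D_1=\mathrm{KL}$.

**Running example.** Comments are of three kinds. A fraction $w$ are flagrant and are always flagged. The rest are split evenly between harmless comments, which are never flagged, and borderline comments, which are flagged with probability $b$. The classifier outputs a bit that separates harmless from borderline perfectly and is a fair coin on flagrant comments.

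Some of our examples give a label probability zero. All comparisons in them are strict, so they survive a small perturbation to states with full support.

## 3. Which Scoring Functions Are Safe

Call $\Phi$ *safe* for $T$ if $\widetilde{\mathrm{SE}}\ge\mathrm{SE}$ in every instance.

**Theorem 1 (Safety or collapse).** *Fix $\Phi$ and $T$.*

*(a) If $\Phi\circ T-\kappa\Phi$ is affine for some $\kappa>0$, then $\Phi$ is safe for $T$.*

*(b) Otherwise, $\mathrm{Floor}(M)=O(\log M)$.*

*(c) If $\Phi$ is $C^2$ on the closed simplex, with positive definite Hessian along the simplex, then $\mathrm{Floor}(M)=\Omega(\log M)$.*

Intuitively, when (a) fails, the noise discounts some distinctions between states more heavily than others. We give the classifier a heavily discounted distinction, too fine for $M$ raters to see. We withhold from it a lightly discounted one, which $O(\log M)$ raters resolve.

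*Guessing noise* has the form $Tp=\rho p+(1-\rho)z$ with $0<\rho<1$: a rater sometimes ignores the item and draws a label from $z$.

**Corollary 1 (Only the Brier score is always safe).** *A scoring function is safe for all guessing noise if and only if $\Phi$ is quadratic. With two labels, the only $\Phi$ safe for every noise is that of the Brier score, up to positive scaling and affine terms. With three or more labels, no $\Phi$ is safe for every noise.*

## 4. Cross-Entropy: A Doubly Logarithmic Floor

Resnick et al. recommend cross-entropy. Its Hessian is unbounded, so Theorem 1(c) does not protect it. Let $T_i$ be the distribution of the noisy label when the clean label is $i$, and put $D_*=\max_{i,j}D_2(T_i\|T_j)$.

**Theorem 2 (Floor for cross-entropy).** *Fix any noise. With two labels,*
$$\mathrm{Floor}(M)=\frac{2\log\log M}{D_*}+O(1).$$
*With three or more labels, $\mathrm{Floor}(M)=1$ for every $M\ge1$.*

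The running example attains the two-label bound. For illustration, take $b=10^{-4}$ and $w=10^{-6}$. The classifier gains about $3.3\times10^{-5}$ nats over the baseline $c_0$. A small survey finds the flagrant comments, which earns about $1.0\times10^{-5}$. To catch up, it must see flags on borderline comments, and that takes about 23,000 raters.

Now flip each label with probability 0.1. The classifier merely separates flag rates of 10% and 10.008%, and gains about $8.9\times10^{-9}$. Three raters gain about $1.9\times10^{-9}$ and four gain about $1.5\times10^{-8}$. The survey equivalence is 4.

## 5. The Brier Score: An Exchange Rate Between Clean and Noisy Raters

Take two labels. Let $R_n$ and $\tilde R_k$ be the least mean squared errors for estimating $p$ from $n$ clean labels and from $k$ noisy labels. Define
$$\eta=\sup_{1\le\alpha\le2}\ \sup_{p\ne a\in(0,1)}\frac{D_\alpha(Tp\,\|\,Ta)}{D_\alpha(p\,\|\,a)}.$$

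**Theorem 3 (Exact exchange rate).** *We have $0<\eta<1$, and:*

*(a) If $R_n\le\tilde R_k$ for every distribution of states, then $n\ge\eta k$.*

*(b) For each $\lambda>\eta$ there is $k_0$ such that $R_{\lceil\lambda k\rceil}\le\tilde R_k$ for every $k\ge k_0$ and every distribution of states.*

*(c) Under the Brier score, $\mathrm{Floor}(M)=(1+o(1))M/\eta$.*

For symmetric flips with probability $(1-\rho)/2$, a variance calculation suggests that a noisy rater is worth at most $\rho^2$ clean raters. The erasure comparison gives the same rate. But taking $\alpha=2$, $a=1/2$ and $p\to1$ shows that $\eta\ge\log_2(1+\rho^2)>\rho^2$. Noisy raters are better at detecting rare kinds of items than their variance suggests.

Part (b) cannot be proved by generating the noisy labels exactly from fewer clean ones. The probability that all $k$ noisy labels equal 1 has degree $k$ in $p$, so an exact simulation needs $k$ clean labels. Our proof simulates them approximately and bounds the error *relative to* the local slopes of the two power curves. Moving each survey size by one rater then pays for the error.

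## 6. Discussion

Survey equivalence values obtained with different rater pools should be compared with care. Under cross-entropy, a lower value can result from worse raters alone. The worst cases involve rarely used labels, which are common in content moderation. With two labels, the Brier score removes the problem.

With more labels, safety requires an assumption about the noise or a score that is not an average over items. For example, percent agreement satisfies Theorem 1(a) when raters guess uniformly. The determinant score used by Xu et al. (2019) and Resnick et al. takes the second route, since noise on the reference label multiplies it by $|\det T|$.

Our results concern worst-case instances with unlimited items. We have not determined the constant in Theorem 1(b), or the analogue of $\eta$ for guessing noise with more labels.

## 7. Conclusion

A classifier worth $M$ clean raters may be guaranteed to be worth a multiple of $M$ noisy raters, about $\log M$, about $\log\log M$, or just one. The scoring function, the noise and the number of labels determine which guarantee applies.

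## Appendix A: Proofs for General Scoring Functions

Constants $c,C>0$ may change between occurrences and never depend on the instance or on survey sizes. Put $\Psi=\Phi\circ T$, $\pi=Ep$ and $V=E|p-\pi|^2$.

For a posterior mean $g$ of $p$, its *gain* is $E\Phi(g)-\Phi(\pi)$ and its *shortfall* is $E\Phi(p)-E\Phi(g)$. After noise, $\Psi$ replaces $\Phi$. We write $V_k,\tilde V_k,V_h$ for $E|g-\pi|^2$ when $g$ comes from a clean survey, a noisy survey, or the classifier. We write $R_k,\tilde R_k,R_h$ for the corresponding values of $E|p-g|^2$. When the Hessian is bounded above and below, Taylor's theorem puts gains and shortfalls within constant factors of these quantities.

**Lemma 1.** *Let $\theta$ be the smallest entry of $T$.*

*(i) $R_M\le1/M$ and $V_M\ge V^2/(V+1/M)$. With two labels, $V_M\ge V^2/(V+\pi/M)$.*

*(ii) $\tilde R_k\ge\theta^kV$.*

*(iii) $\tilde V_k\le Ce^{k(D_*+CV)}V^2$.*

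*(iv) For two equally likely states at total variation distance $\varepsilon$, a survey of $M$ raters gains at most $M\varepsilon$ times the gain from knowing the state.*

*Proof.* (i) The empirical frequency $\hat p$ is unbiased. Its mean squared error is at most $1/M$, and at most $\pi/M$ with two labels. Apply Cauchy–Schwarz to $V=E\langle E[p\mid Y_1,\dots,Y_M]-\pi,\ \hat p-\pi\rangle$.

(ii) Generate each noisy label so that, on an independent event of probability $\theta$, it equals a fixed label. Reveal these events. With probability $\theta^k$ nothing is learned.

(iii) Let $P_p$ be the law of $k$ noisy labels and $Q=EP_p$. Then
$$\tilde V_k=\sum_y\big|E[(p-\pi)(P_p(y)-P_\pi(y))]\big|^2/Q(y).$$
Jensen's inequality and Taylor's theorem give $Q(y)\ge e^{E\log P_p(y)}\ge e^{-CkV}P_\pi(y)$. The divergence $\chi=\chi^2(Tp\|T\pi)$ is at most $C|p-\pi|^2$. By joint convexity it is also at most $e^{D_*}-1$. Convexity in $\chi$ therefore gives
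$$\sum_y\frac{(P_p(y)-P_\pi(y))^2}{P_\pi(y)}=(1+\chi)^k-1\le Ce^{kD_*}|p-\pi|^2.$$
Minkowski's inequality finishes the proof.

(iv) The two laws of the survey share a component of mass at least $1-M\varepsilon$. So the survey can be generated from a signal that reveals the state with probability at most $M\varepsilon$ and otherwise reveals nothing. ∎

**Proof of Theorem 1.** (a) Replacing $\Phi$ by $\Psi$ multiplies every gain by $\kappa$. Adding noise to the survey's own labels cannot increase its gain. Hence every survey that lost to the classifier still loses.

(b) If $\Psi$ is affine, the floor is zero, so assume it is not. For interior points $x\pm u$ write
$$J_\Phi(x,u)=\tfrac12[\Phi(x+u)+\Phi(x-u)]-\Phi(x).$$
Let $r_0\ge0$ be the largest number for which $\Psi-r_0\Phi$ is convex. By hypothesis this function is not affine. So for $r$ slightly above $r_0$, the function $f=\Psi-r\Phi$ has both a pair with $J_f(y,v)>0$ and a pair with $J_f(x_0,u_0)<0$. The identity
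$$J_f(x,2u)=J_f(x-u,u)+2J_f(x,u)+J_f(x+u,u)$$
gives nested pairs $(x_j,u_j)$ with $u_j=2^{-j}u_0$ and $J_f(x_j,u_j)\le-c4^{-j}$. Thus $\varepsilon_j=J_\Phi(x_j,u_j)$ satisfies
$$\varepsilon_j\ge c4^{-j},\qquad J_\Psi(x_j,u_j)\le r\varepsilon_j.$$
Perturb $(y,v)$ so that neither of $y\pm v$ equals $\lim x_j$. Choose $\gamma>0$ with $\gamma J_\Phi(y,v)<1$ and $\gamma J_\Psi(y,v)>r$.

Split mass 1 equally between the states $x_j\pm u_j$, and mass $\gamma\varepsilon_j$ equally between $y\pm v$. Normalizing the total mass changes no comparison. The classifier names the state on the first pair and outputs "other" on the second.

Before noise, the classifier's shortfall is $\gamma\varepsilon_jJ_\Phi(y,v)$. By Lemma 1(iv), $M$ raters have shortfall at least $(1-M\|u_j\|_1)\varepsilon_j$, even if told the pair. So $\mathrm{SE}>M$ for some $j=\log_2M+O(1)$.

After noise, the classifier's shortfall is $\gamma\varepsilon_jJ_\Psi(y,v)$. For large $j$, the three groups $\{x_j\pm u_j\}$, $\{y+v\}$ and $\{y-v\}$ are uniformly separated. Since $T$ is invertible, $k$ noisy raters identify the group with error probability at most $Ce^{-ck}$. Let them act on that guess, using a supporting affine function of $\Psi$ at the group's mean. These functions are uniformly bounded, because the means stay in a compact interior set. The survey's shortfall is therefore at most $r\varepsilon_j+Ce^{-ck}$. Since $\varepsilon_j\ge cM^{-2}$, it beats the classifier for some $k=O(\log M)$.

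(c) Both $\Phi$ and $\Psi$ have Hessians bounded above and below. Suppose $\mathrm{SE}>M$ and $\widetilde{\mathrm{SE}}=k$. Comparing shortfalls, and then gains, gives
$$\theta^kV\le\tilde R_k\le CR_h\le CR_M\le C/M,$$
$$\frac{V^2}{V+1/M}\le V_M\le CV_h\le C\tilde V_k\le C^{k+1}V^2.$$
Since $V>0$, these imply $M\le C^{k+1}(C\theta^{-k}+1)$. ∎

**Proof of Corollary 1.** Quadratic $\Phi$ satisfies Theorem 1(a) with $\kappa=\rho^2$. With two labels this covers every noise, taking $\rho$ to be its slope.

Conversely, by Theorem 1, safety for all guessing noise gives
$$J_\Phi(\rho x+(1-\rho)z,\ \rho u)=\kappa(\rho,z)J_\Phi(x,u).$$
As $\Phi$ is not affine, some smooth $\psi$, compactly supported in the interior, has $A=\int\Phi\,\nabla^2\psi\ne0$. Integrate the identity against $\psi(z)$, divide by $\rho^2$, and let $\rho\to0$. Moving the differences onto $\psi$ shows that the left side tends to $u^\top Au/2$. Hence $J_\Phi(x,u)$ is a fixed multiple of $u^\top Au$, and $\Phi$ is quadratic.

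A noise can act on the simplex's tangent space as any sufficiently small invertible linear map. In dimension two or more, no nonzero quadratic form is preserved up to scale by all such maps. ∎

## Appendix B: Proofs for Cross-Entropy

Here gains before noise are mutual informations, and $\Psi$ has a Hessian bounded above and below. Let $I_h$ be the classifier's gain before noise, and let $H$ be the binary entropy.

**Proof of Theorem 2.**

*Two labels, upper bound.* Name the labels so that $D_*=D_2(T_1\|T_0)$. Use the running example with $b=M^{-2}$ and $w=b/(10\log M)$. The prediction $h$ is $w$ or $w+(1-w)b$, with equal probabilities. Thus
$$I_h=(\tfrac12\log2+o(1))\,b,\qquad V_h\le b^2.$$
Tell the clean survey whether the comment is flagrant. By Lemma 1(iv), its gain is at most $H(w)+MbH(b/2)=(\frac15+o(1))b$. So $\mathrm{SE}>M$ for large $M$.

For $1\le k=O(\log\log M)$, let $\ell=\prod_{i\le k}T_1(\tilde Y_i)/T_0(\tilde Y_i)$. Its conditional mean $(1+p(e^{D_*}-1))^k$ increases with $p$. Write its covariance with $p$ as a sum over pairs of states and keep only the pair $\{0,1\}$:
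$$\mathrm{Cov}(p,\ell)\ge\tfrac12w(1-w)(e^{kD_*}-1).$$
Also $E\ell^2\le(1+Cb)^ke^{kD_*}+wC^k\le3e^{kD_*}$. Cauchy–Schwarz gives $\tilde V_k\ge cw^2e^{kD_*}$. So the noisy survey beats the classifier once $e^{kD_*}\ge C\log^2M$.

*Two labels, lower bound.* Suppose $\mathrm{SE}>M$ and $\widetilde{\mathrm{SE}}=k\le2\log\log M/D_*$. Name the labels so that $\pi\le1/2$.

The add-one estimator from $M$ labels has expected KL loss at most $\log\frac{M+2}{M+1}$. This follows from Jensen's inequality and the bound $E\frac1{N+1}\le\frac1{(M+1)p}$ for $N\sim\mathrm{Bin}(M,p)$. The classifier has a smaller shortfall, so Pinsker's inequality gives $R_h\le1/M$.

Comparing shortfalls after noise, Lemma 1(ii) gives $V\le C\theta^{-k}/M\le M^{-3/4}$ for large $M$. Comparing gains after noise, Lemma 1(iii) then gives $V_h\le Ce^{kD_*}V^2$. It therefore suffices to prove
$$V_h\ge cV^2\log^2M.\tag{1}$$

First suppose $V\le\pi M^{-1/4}$. The bound $\mathrm{KL}\le\chi^2$ and Pinsker's inequality give $2V_h/\pi\ge I_h\ge c_M-c_0\ge2V_M$. By Lemma 1(i),
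$$V_h\ge\frac{V^2}{V/\pi+1/M}\ge\tfrac12M^{1/4}V^2,$$
which implies (1).

Otherwise $V/\pi^2\ge M^{-1/2}/V\ge M^{1/4}$. The mutual information between two raters is a sum of four nonnegative terms of the form $x\log(x/y)-x+y$. Keeping the term for two 1s gives
$$I_h\ge c_1-c_0\ge V(\tfrac14\log M-1).$$
On the other hand, Jensen's inequality gives
$$E[h\log(h/\pi)]\le\pi\log(1+V_h/\pi^2)\le\sqrt{V_h}.$$
The same holds with $1-h$ and $1-\pi$, so $I_h\le2\sqrt{V_h}$. Again (1) follows.

*Three or more labels.* Choose $r\in\{0,b\}$ and a sign $\sigma$ independently and uniformly. Put $u=b^{2/5}$, and let the first three labels have probabilities
$$(1-r)(\tfrac12+\sigma u),\qquad(1-r)(\tfrac12-\sigma u),\qquad r.$$
The classifier outputs $r$. Fix $M$ and let $b\to0$, so that $I_h\sim\frac12b\log2$.

By the chain rule, the clean survey's gain splits into information about whether $Y_0=3$ and information about $Y_0$ given $Y_0\ne3$. Reveal $\sigma$ for the first part and $r$ for the second. Lemma 1(iv) bounds the total by $MbH(b/2)+CMu^3=o(b)$. Hence $\mathrm{SE}>M$.

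Let $\Sigma$ be the covariance matrix of $p$. Then $\tilde V_1\ge\|T\Sigma\|_F^2\ge cu^4=cb^{8/5}$, whereas $V_h\le Cb^2$. So one noisy rater beats the classifier. Zero raters never suffice when $\mathrm{SE}\ge1$, because $h$ is then nonconstant and $\Psi$ is strictly convex. ∎

## Appendix C: Proofs for the Brier Score

Write $Tp=t_0+\rho p$, where $\rho\ne0$. Let $E_p$ denote expectation given the state $p$.

**Proof that $0<\eta<1$.** Positivity holds because $T$ is invertible. For $0<s\le1$, let $D$ and $\tilde D$ be the clean and noisy divergences of order $1+s$. Then $\tilde D\le D_*$, so $\tilde D/D\le1/2$ when $D\ge2D_*$. The representation in Lemma 1(ii) and data processing give $s\tilde D\le\log(\theta+(1-\theta)e^{sD})$. The right side is convex in $sD$ and vanishes at zero. So for $D\le2D_*$,
$$\tilde D/D\le\log(\theta+(1-\theta)e^{2D_*})/(2D_*)<1.$$
Order 1 follows by continuity. ∎

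**Proof of Theorem 3(a).** Give states $p$ and $a$ probabilities $w$ and $1-w$. If an observation has likelihood ratio $\ell$ between these states, its posterior mean has variance
$$(p-a)^2w^2(1-w)^2\,E_a\frac{(\ell-1)^2}{w\ell+1-w}.$$
By hypothesis, $E_a[(\ell-1)^2/(\ell+u)]$ is therefore at least as large for the clean survey as for the noisy one, for every $u>0$. For $1<\alpha<2$, the integral
$$\int_0^\infty\frac{(\ell-1)^2}{\ell+u}\,\frac{u^\alpha\,du}{(1+u)^2}$$
is a positive multiple of $\ell^\alpha-1-\alpha(\ell-1)$, as two differentiations show. Hence $nD_\alpha(p\|a)\ge kD_\alpha(Tp\|Ta)$. The orders 1 and 2 follow by continuity. ∎

**Proof of Theorem 3(b).**

*Step 0: Moving away from the boundary.* Put $Sp=\tau+(1-2\tau)p$. For small $\tau>0$, the map $T'=T\circ S^{-1}$ is a noise. The function $D_\alpha(x\|y)/(x-y)^2$ extends continuously and positively to $[1,2]\times(0,1)^2$, with diagonal value $\alpha/(2y(1-y))$. It follows that $\eta(T')\to\eta(T)$ as $\tau\to0$.

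Clean labels can generate labels with state $Sp$, and estimating $Sp$ is equivalent to estimating $p$. So we may replace $T$ by $T'$ and assume that the distribution $\mu$ of states is supported on $I=[\tau,1-\tau]$. We may also assume it is not a point mass.

Fix $\eta<\lambda_1<\lambda_2<\lambda$, and put $m=\lceil\lambda_1k\rceil$ and $n=\lceil\lambda_2k\rceil$. It suffices to prove $R_{n+1}\le\tilde R_{k-1}$ for large $k$. Constants below depend only on $T,\tau,\lambda_1,\lambda_2$.

*Step 1: An approximate simulation.* Let $f$ be the posterior mean of $p$ given $k$ noisy labels, written as a multilinear polynomial in those labels. Put $F(p)=E_pf$ and $v(p)=\mathrm{Var}_pf$.

Let $\eta_0$ be the maximum of $\rho^2p(1-p)/(Tp(1-Tp))$ over $[0,1]$, attained at an interior point $p_*$. The diagonal value above shows $\eta_0\le\eta$. Comparing leading coefficients of quadratics with a double root at $p_*$ gives
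$$Tp(1-Tp)-\rho^2p(1-p)/\eta_0=\rho^2(1/\eta_0-1)(p-p_*)^2.$$
Take independent $B_i\sim\mathrm{Bernoulli}(\eta_0)$ and set $W_i=Tp_*+\rho B_i(Y_i-p_*)/\eta_0$. By the last identity, $W_i$ has the mean and variance of a noisy label under every $p$. So $G=f(W_1,\dots,W_k)$ has mean $F(p)$ and variance $v(p)$. This is the erasure comparison in explicit form.

The event $A=\{\sum_iB_i>m\}$ has probability $\beta\le e^{-ck}$. Let $\bar G$ be $G$ conditioned on $A^c$. It can be computed from $m$ clean labels and independent randomness. Let $g$ be $\bar G$ clipped to $[0,1]$, and put $\xi(p)=F(p)-E_p\bar G$. For every constant $z$,
$$(1-\beta)\xi(p)=E_p[(G-z)(1_A-\beta)].$$
Differentiating in $p$ inserts the likelihood score of $Y_1,\dots,Y_k$. That score is independent of $A$ and has variance $O(k)$ on $I$. Now take $z=F(p)$ and apply Cauchy–Schwarz to both formulas. For a fixed $\gamma>0$ and all $p\in I$,
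$$|\xi(p)|+|\xi'(p)|\le e^{-\gamma k}\sqrt{v(p)}.\tag{2}$$

We also have $E_p(g-F(p))^2\le E_p(\bar G-F(p))^2\le v(p)/(1-\beta)\le2v(p)$. Define the excess risk $d(p)=E_p(g-p)^2-E_p(f-p)^2$. Clipping cannot increase risk, so after decreasing $\gamma$ if necessary,
$$d(p)\le e^{-\gamma k}v(p)+2(p-F(p))\xi(p)\le3e^{-\gamma k}.\tag{3}$$

*Step 2: The error budget.* Define
$$\Lambda=(\tilde R_{k-1}-\tilde R_k)+(E(g-p)^2-R_n)+(R_n-R_{n+1}).$$
All three terms are nonnegative, and $\tilde R_{k-1}-R_{n+1}=\Lambda-E\,d(p)$. We must show $E\,d(p)\le\Lambda$.

Let $X$ count the 1s among $n$ clean labels that include those used by $g$. Let $P_p$ be its binomial law and $Q=EP_p$. Let $a_x$ and $\sigma_x^2$ be the mean and variance of $p$ given $X=x$. Then
$$E\,v(p)\le k\Lambda,\qquad E(a_X-F(p))^2\le6k\Lambda,\qquad\sum_xQ(x)\sigma_x^4\le\Lambda.\tag{4}$$
The first bound is the Efron–Stein inequality given $p$, comparing $f$ with the posterior means that omit one label. The second follows from $E(a_X-g)^2=E(g-p)^2-R_n$ and $E(g-F(p))^2\le2k\Lambda$. The third follows from $R_n-R_{n+1}=\sum_xQ(x)\sigma_x^4/(a_x(1-a_x))$, which also shows $\Lambda>0$.

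There are only $n+1$ values of $X$. So it suffices to prove, for each value $x_0$,
$$Q(x_0)\,E[d(p)\mid X=x_0]\le e^{-ck}\Lambda.\tag{5}$$
If $Q(x_0)\le k^8\Lambda$, this follows from (3). Assume otherwise, and put
$$a=a_{x_0},\qquad w=Q(x_0)/P_a(x_0),\qquad t=k^8\Lambda/w,\qquad N=\{x:P_a(x)\ge t\}.$$
The set $N$ is an interval containing $x_0$ and the mode of $P_a$.

*Step 3: On $N$, the data look as if they came from the single state $a$.* We claim that for $x\in N$,
$$|a_x-a|\le Ck^{-3},\qquad r(x):=\frac{Q(x)}{wP_a(x)}\in[\tfrac12,2].\tag{6}$$
Moving from $x$ to $x\pm1$ reweights the posterior by $(p/(1-p))^{\pm1}$, which is smooth and positive on $I$. Hence
$$|a_{x\pm1}-a_x|\le C\sigma_x^2,\qquad r(x\pm1)/r(x)=1+O(|a_x-a|+\sigma_x^2).$$
Whenever $x\in N$ and $r(x)\ge1/2$, we have $Q(x)\ge k^8\Lambda/2$, so (4) gives $\sigma_x^2\le2k^{-4}$. Induct outward from $x_0$. Over at most $n$ steps, $a_x$ changes by $O(k^{-3})$ and $\log r(x)$ by $O(k^{-2})$. This proves (6).

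By Chebyshev's inequality, the posterior at $x_0$ gives probability at least $1/2$ to $\{|p-a|\le1/k\}$. On that set $P_p(x_0)\le CP_a(x_0)$, so the set has $\mu$-mass at least $cw$. Likelihood ratios for $k$ noisy labels are at most $e^{C_1k|p-p'|}$ for a fixed $C_1$, and therefore
$$v(p)\le e^{C_1k|p-p'|}v(p').\tag{7}$$
Together with (4), this gives
$$w\,v(a)\le Ck\Lambda,\qquad\text{and hence}\qquad 2v(a)\le t.\tag{8}$$

*Step 4: States near $a$.* Put $\delta=\gamma/C_1$ and $U=\{p\in I:|p-a|\le\delta\}$. On $U$, (2) and (7) bound both $|\xi|$ and $|\xi'|$ by $e^{-\gamma k/2}\sqrt{v(a)}$. Write $E^0$ for expectation given $X=x_0$. Since $E^0(p-a)=0$,
$$\begin{aligned}E^0[1_U(p-a)\xi(p)]&=E^0[1_U(p-a)(\xi(p)-\xi(a))]-\xi(a)E^0[1_{U^c}(p-a)]\\&\le(1+1/\delta)\,e^{-\gamma k/2}\sqrt{v(a)}\,\sigma_{x_0}^2.\end{aligned}$$
Because $Q(x_0)\le w$, (4) and (8) give $Q(x_0)\sqrt{v(a)}\,\sigma_{x_0}^2\le C\sqrt k\,\Lambda$.

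The remaining terms of (3) are at most $e^{-\gamma k}v(p)+2|a-F(p)||\xi(p)|$. By (2), (4) and Cauchy–Schwarz, they contribute at most $Cke^{-\gamma k}\Lambda$. Thus the states in $U$ contribute at most $e^{-ck}\Lambda$ to (5).

*Step 5: States far from $a$.* We will show that every $p\in I\setminus U$ has some $x\in N$ with
$$P_p(x_0)\,d(p)\le e^{-ck}P_p(x)\sqrt{t/P_a(x)}.\tag{9}$$
This suffices. By (6), we have $t/P_a(x)\le2k^8\Lambda/Q(x)$ and $\Pr(p\notin U\mid X=x)\le4\sigma_x^2/\delta^2$ on $N$. Sum the right side of (9) over $N$ and integrate over $p\notin U$. By (4), these states contribute at most
$$e^{-ck}\sum_{x\in N}Ck^4\sqrt{\Lambda\,Q(x)\sigma_x^4}\le Ck^5e^{-ck}\Lambda,$$
which completes (5).

To prove (9), take $0<s\le1$ and put $\omega=s/(1+s)$ and $D=D_{1+s}(p\|a)$. Suppose a statistic $u$, with $|u|\le1$, is computed from data whose laws under $p$ and $a$ have divergence $D'$ of order $1+s$. Since $1/\omega\ge2$, Hölder's inequality gives
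$$E_p|u|\le(e^{D'}E_au^2)^\omega.$$
Apply this to $g-F(a)$ and to $f-F(a)$. Both have $E_au^2\le t$ by (8). Both have $D'\le mD$, in the second case because $\eta k\le m$. Squared error is 2-Lipschitz on $[0,1]$, so
$$d(p)\le4(te^{mD})^\omega.\tag{10}$$

Assume $p>a$; the other case is symmetric. Let $z_s$ be the Bernoulli distribution proportional, label by label, to $p^{1+s}a^{-s}$. It increases from $z_0=p$, stays in a fixed compact subset of $(0,1)$, and satisfies
$$\omega\,\mathrm{KL}(z_s\|a)-\mathrm{KL}(z_s\|p)=\omega D.\tag{11}$$
Write $\doteq$ for equality within a factor $k^C$. Stirling's formula gives $P_q(x)\doteq e^{-n\mathrm{KL}(z_s\|q)}$ whenever $q\in I$ and $|x-nz_s|\le1$. Let $x_+=\max N$. If $x_+<n$, then $P_a(x_+)\doteq t$, because consecutive binomial probabilities differ by a factor of at most $Cn$.

If $x_+\le np$, take $x=x_+$. Then $P_p(x_0)\le P_p(x)$, and (9) follows from (3).

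Otherwise there are two possibilities:

- If $x_+=nz_s$ for some $s\in(0,1)$, take that $s$ and $x=x_+$. Here $t/P_a(x)\doteq1$.
- If $x_+\ge nz_1$, take $s=1$ and $x=\lfloor nz_1\rfloor\in N$. Here $\omega=1/2$.

In both cases, (11) gives
$$\phi:=P_p(x)\sqrt{t/P_a(x)}\ \doteq\ P_p(x)\big(t/P_a(x)\big)^\omega\ \doteq\ (te^{nD})^\omega.$$
Since $D\ge2\delta^2$ and $\omega\ge s/2$, (10) yields $d(p)\le k^Ce^{-s\delta^2(n-m)}\phi$. This proves (9) when $s\ge s_0$, for any fixed $s_0>0$.

Choose $s_0<1$ so small that $n\,\mathrm{KL}(z_s\|p)\le\gamma k/2$ for all $s<s_0$, uniformly in $p$ and $a$. For those $s$ we have $\phi\doteq P_p(x)\ge k^{-C}e^{-\gamma k/2}$, and (9) follows from (3). ∎

**Proof of Theorem 3(c).** Under the Brier score, predictors are ranked by their mean squared error for $p$, both before and after noise. If $\mathrm{SE}\ge M$, then $R_h<R_{M-1}$. By (b), $R_h<\tilde R_k$ for $k=\lfloor(M-1)/\lambda\rfloor$ and large $M$, so $\widetilde{\mathrm{SE}}>k$. This holds for every $\lambda>\eta$.

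Conversely, take $k=\lfloor M/\eta\rfloor+1$. The proof of (a) gives a distribution on two interior states with $\tilde R_k<R_M$. Let $Z$ consist of $M$ further independent draws from $p$. Since $R_{M-1}>R_M$, this classifier has $\mathrm{SE}=M$, and it has $\widetilde{\mathrm{SE}}\le k$. ∎

## References

Brown LD, Low MG (1996) A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics* 24(6).

Farooq MU, Fritz T, Haapasalo E, Tomamichel M (2024) Matrix majorization in large samples. *IEEE Transactions on Information Theory* 70(5).

Guerdan L, Barocas S, Holstein K, Wallach H, Wu ZS, Chouldechova A (2025) Validating LLM-as-a-judge systems under rating indeterminacy. arXiv:2503.05965.

Jin L, Esposito AR, Gastpar M (2024) Properties of the strong data processing constant for Rényi divergence. *IEEE International Symposium on Information Theory*.

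Makur A, Polyanskiy Y (2018) Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Transactions on Information Theory* 64(8).

Manwani N, Sastry PS (2013) Noise tolerance under risk minimization. *IEEE Transactions on Cybernetics* 43(3).

Mu X, Pomatto L, Strack P, Tamuz O (2021) From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica* 89(1).

Polyanskiy Y, Wu Y (2017) Strong data-processing inequalities for channels and Bayesian networks. *Convexity and Concentration* (Springer).

Resnick P, Kong Y, Schoenebeck G, Weninger T (2021) Survey equivalence: A procedure for measuring classifier accuracy against human labels. arXiv:2106.01254v1.

Xu Y, Cao P, Kong Y, Wang Y (2019) L_DMI: A novel information-theoretic loss function for training deep nets robust to label noise. *Advances in Neural Information Processing Systems* 32.
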